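\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathbb{G}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}

\title{A Short Proof of the Realizability Bounds for Memoryless Nash and Epsilon Equilibria in Concurrent Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rajasekaran, Raskin and Vardi studied the problem of deciding whether a concurrent reachability game has a memoryless Nash equilibrium or $\varepsilon$-equilibrium with payoffs in given intervals. They showed that it is NP-complete when probabilities have $\ell$-bit coordinates, with $\ell$ in unary, over $\QQ$ or over a radical extension given by a basis. They also showed that it is in $\exists\RR$ when probabilities are arbitrary reals. We derive all of these upper bounds from one system of linear inequalities. The NP verifier guesses a profile and an approximate solution of the system, and substitutes them numerically. It solves no Markov decision process and does no exact arithmetic with irrational numbers.
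\end{abstract}

\section{Introduction}\label{sec:intro}

Equilibria describe the behaviors of a multi-agent system that no agent wishes to abandon. Deciding whether a system has an equilibrium with acceptable payoffs is therefore a basic problem in both algorithmic game theory and rational verification. When strategies are randomized the problem has a numerical side, since an equilibrium may need irrational probabilities~\cite{Nash}.

Rajasekaran, Raskin and Vardi~\cite{RRV} examined this numerical side for memoryless, payoff-constrained Nash equilibria and $\varepsilon$-equilibria in probabilistic concurrent games with reachability goals. Their paper has two main results. The first concerns probabilities that are rational, or lie in a radical extension of $\QQ$ whose basis is part of the input, and whose rational coordinates have at most $\ell$ bits, with $\ell$ in unary. The realizability problems are then NP-complete. The second is that, for arbitrary real probabilities, the problems belong to $\exists\RR$.

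Most of the work in~\cite{RRV} goes into membership in NP. The verifier there computes each player's payoff and best deviation exactly. It solves a linear program, extracts an optimal policy, preprocesses the resulting Markov chain and inverts a matrix. These steps are then repeated over the extension field, which calls for symbolic multiplication, division and comparison, and for linear programming over algebraic numbers.

We prove both results without performing these computations. We first show that a profile $\pi$ is an equilibrium with the required payoffs exactly when an explicit linear system $S(\pi)$ has a solution. The coefficients of $S(\pi)$ are polynomials in $\pi$, so membership in $\exists\RR$ follows at once. We then show that, over a field of polynomial degree, such a system either has a solution of at most exponential magnitude or is violated everywhere by an inverse exponential margin. It is therefore enough to guess an approximate solution and substitute it. The same verifier serves for $\QQ$ and for its extensions.

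\section{Preliminaries}\label{sec:prelim}

We use the model and the decision problems of~\cite{RRV}.

\begin{definition}[Game]
A game $\G=\langle Q,q_0,\Pi,A,\delta,(R_i)_{i\in\Pi}\rangle$ has a finite set of states $Q$, an initial state $q_0$, players $\Pi=\{1,\dots,m\}$, a finite set of actions $A$, a transition function $\delta:Q\times A^\Pi\to\mathsf{Dist}(Q)$, and a goal $R_i\subseteq Q$ for each player.

The function $\delta$ is given as a \emph{compressible table}. For each state $q$ the table lists rows $r\in(A\cup\{*\})^\Pi$, each with a rational distribution $\delta_{q,r}$. The symbol $*$ matches every action, and no joint action matches two rows of the same state. Joint actions that match no row use a rational default distribution $\delta_{q,\bot}$.
\end{definition}

A \emph{strategy} maps histories of states to distributions over $A$. It is \emph{memoryless} if it depends only on the current state. A memoryless profile $\pi$ is thus an array of probabilities $\pi_i(q,a)$. The \emph{payoff} $\rho_i(\pi)$ is the probability of visiting $R_i$ from $q_0$ under $\pi$. The \emph{deviation value} $\beta_i(\pi)$ is the supremum of this probability when $\pi_i$ is replaced by an arbitrary strategy, with no restriction on its memory or its probabilities.

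\begin{definition}[Equilibrium]
For rational $\varepsilon\ge0$, a profile $\pi$ is an \emph{$\varepsilon$-equilibrium} if $\beta_i(\pi)\le\rho_i(\pi)+\varepsilon$ for all $i$. A \emph{Nash equilibrium} is a $0$-equilibrium. The profile \emph{satisfies} the constraints $C=([l_i,u_i])_{i\in\Pi}$ if $l_i\le\rho_i(\pi)\le u_i$ for all $i$.
\end{definition}

Rational numbers are written as fractions in binary. An \emph{atom} is a rational number or a real radical $\sqrt[h]{p/g}$ of a rational number. An \emph{expression} is a formula, written out in full, that combines atoms by $+$, $-$ and $\times$. Its \emph{length} is the number of bits used to write it.

A radical extension $K=\QQ(r_1,\dots,r_k)$ is a field generated by atoms. It is given by a basis $b_0=1,b_1,\dots,b_{d-1}$ over $\QQ$ whose elements are expressions, such as $1,\sqrt2,\sqrt3,\sqrt6$. As in~\cite{RRV}, this list is assumed to be a basis and need not be checked. In particular, the degree $d$ is at most the input length. The field $\QQ$ is the case $d=1$. An element $\sum_j\alpha_jb_j$ of $K$ is \emph{$\ell$-bit-representable} if each rational $\alpha_j$ can be written with at most $\ell$ bits.

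\begin{definition}[Realizability Problems]
Given $\G$, $C$ and $\varepsilon$, the \emph{$\varepsilon$-equilibrium realizability problem} asks whether some memoryless $\varepsilon$-equilibrium satisfies $C$. The \emph{Nash equilibrium realizability problem} is the case $\varepsilon=0$. Each has two versions.
\begin{itemize}
\item In the \emph{$\ell$-bit-representable} version over $K$, the input also contains the basis and a number $\ell$ in unary. The bounds in $C$ are given by their coordinates in the basis, and every $\pi_i(q,a)$ must be $\ell$-bit-representable.
\item In the version \emph{over $\RR$}, the bounds in $C$ are rational and the $\pi_i(q,a)$ may be any reals.
\end{itemize}
\end{definition}

The class $\exists\RR$ consists of the problems that reduce in polynomial time to deciding existential sentences over the ordered field of reals. We use the following textbook facts; for the first two, see~\cite{Schrijver}.
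\begin{itemize}
\item[(F1)] For real data, if $\min\{c^\top z: Mz\ge b\}$ exists, it equals $\max\{b^\top w: M^\top w=c,\ w\ge0\}$.
\item[(F2)] A linear program in $N$ non-negative variables with a finite optimum attains it at a vertex, that is, at the unique point where some $N$ of its constraints hold with equality.
\item[(F3)] The algebraic integers form a ring. A non-zero algebraic integer in a field of degree $d$ has at most $d$ conjugates, itself included, and their product is a non-zero integer. If a number is a rational polynomial in some algebraic numbers, then each of its conjugates is the same polynomial in conjugates of those numbers.
\end{itemize}

\section{Prior Work}\label{sec:prior}

The theorems proved here are those of~\cite{RRV}, as are the compressible table and the $\ell$-bit restriction. Our contribution is a shorter proof, assembled from known ideas that we now credit.

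Ummels and Wojtczak described memoryless equilibria by existential sentences over the reals. Their first construction guesses the support of the profile and preprocesses the resulting graph~\cite{UW09}. Their second, for limit-average games, avoids this by using the theory of average-reward Markov decision processes~\cite[Theorem~8]{UW11}. That sentence is the closest ancestor of our system. We take from it the idea of bounding all deviations by an auxiliary vector that is compared with the payoff only at the initial state. The proof in~\cite{RRV} adds a reachability predicate to this sentence, a point we return to in Remark~\ref{rem:reach}. Hansen and S{\o}lvsten~\cite{HS} proved the matching $\exists\RR$ lower bound for Nash equilibria.

The description of reachability values by linear inequalities (Lemma~\ref{lem:least}) is classical~\cite{Puterman}. Funke, Jantsch and Baier~\cite{FJB} used primal and dual solutions as \emph{Farkas certificates} for bounds on such values; see also~\cite{BCDJK}. Asadi and Chatterjee~\cite{AC} recently included certificates for values in the witnesses of their approximation algorithm for zero-sum concurrent games.

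For integer coefficients, the dichotomy in Lemma~\ref{lem:gap} appears in Khachiyan's analysis of the ellipsoid method~\cite{Khachiyan}. Adler and Beling~\cite{AB} and Beling~\cite{Beling} extended estimates of this kind to algebraic coefficients in order to solve linear programs. Bounding a radical expression away from zero through its conjugates is also standard in exact geometric computation~\cite{BFMS}, and a norm argument underlies the comparison procedure in~\cite{RRV}. We prove the estimate that we need and use none of these algorithms for the main theorems.

Finally, our lower bound is the reduction of Bouyer, Brenguier, Markey and Ummels for pure equilibria~\cite[Section~5.1]{BBMU}; the same construction appears in~\cite{FH}. The proof in~\cite{RRV} extends it with a voting stage, which turns out to be unnecessary.

\section{General Constructions}\label{sec:constructions}

To certify a memoryless profile $\pi$, we need three bounds for each player:
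\begin{enumerate}
\item an upper bound on the deviation value $\beta_i(\pi)$;
\item an upper bound on the payoff $\rho_i(\pi)$;
\item a lower bound on the payoff $\rho_i(\pi)$.
\end{enumerate}
One lemma gives the first two, and its linear programming dual gives the third.

\subsection{The Markov Chain and the Markov Decision Processes}

Under $\pi$, the game is a Markov chain with transition matrix
\begin{equation}\label{eq:P}
P(q,q')=\delta_{q,\bot}(q')+\sum_{r\text{ a row of }q}\bigl(\delta_{q,r}(q')-\delta_{q,\bot}(q')\bigr)\prod_{j:\ r[j]\ne *}\pi_j(q,r[j]).
\end{equation}
Indeed, the product is the probability of matching $r$, and different rows describe disjoint events. Let $P^{i,a}$ be given by the same formula with $\pi_i$ replaced by the strategy that always plays $a$. When Player~$i$ deviates, she faces the Markov decision process (MDP) with matrices $(P^{i,a})_{a\in A}$.

Vectors are indexed by $Q$ and compared coordinatewise. We write $\one_R$ for the indicator vector of $R$, and put $e=\one_{\{q_0\}}$ and $s(R)=\sum_{q\in R}s(q)$.

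\begin{lemma}\label{lem:least}
In an MDP with transition matrices $(M_a)_a$, let $\val(q)$ be the supremum, over all strategies, of the probability of visiting $R$ from $q$. Then $\val$ is the least vector $v$ such that $v\ge\one_R$ and $v\ge M_av$ for all $a$.
\end{lemma}

\begin{proof}
Clearly $\val\ge\one_R$. Play $a$ at $q$ and then, from each successor, follow a strategy within $\eta>0$ of the supremum. This visits $R$ with probability at least $(M_a\val)(q)-\eta$. Hence $\val\ge M_a\val$.

Now let $v$ satisfy the inequalities. We show by induction on $t$ that every strategy visits $R$ from $q$ within $t$ steps with probability at most $v(q)$. If $t=0$ or $q\in R$, this follows from $v\ge\one_R$. Otherwise, condition on the first action $a$ and apply the induction hypothesis at each successor. The conditional probability is at most $(M_av)(q)\le v(q)$. Letting $t\to\infty$ gives $\val\le v$.
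\end{proof}

Apply the lemma to the MDP of Player~$i$, and to the Markov chain viewed as an MDP with one action. Then apply (F1) to the second program, with multipliers $s$ for $z\ge\one_{R_i}$ and $y$ for $(I-P)z\ge0$. We obtain
\begin{align}
\beta_i(\pi)&=\min\{\,v(q_0) : v\ge\one_{R_i},\ v\ge P^{i,a}v\text{ for all }a\in A\,\},\label{eq:v}\\
\rho_i(\pi)&=\min\{\,z(q_0) : z\ge\one_{R_i},\ z\ge Pz\,\},\label{eq:z}\\
\rho_i(\pi)&=\max\{\,s(R_i) : s,y\ge0,\ s+y=e+P^\top y\,\}.\label{eq:s}
\end{align}
These identities need no assumption on the support of $\pi$ or on which states can reach $R_i$.

\subsection{The Linear System $S(\pi)$}

\begin{definition}
Let $\pi$ be any array of reals $\pi_i(q,a)$, and define $P$ and $P^{i,a}$ by~\eqref{eq:P}. The system $S(\pi)$ has non-negative unknown vectors $v_i,z_i,s_i,y_i$ for each player~$i$. Its conditions, for all $i\in\Pi$, $q\in Q$ and $a\in A$, are
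\begin{gather}
\pi_i(q,a)\ge0,\qquad \textstyle\sum_{a'\in A}\pi_i(q,a')=1,\tag{S1}\\
v_i\ge\one_{R_i},\qquad v_i\ge P^{i,a}v_i,\qquad z_i\ge\one_{R_i},\qquad z_i\ge Pz_i,\qquad s_i+y_i=e+P^\top y_i,\tag{S2}\\
v_i(q_0)\le s_i(R_i)+\varepsilon,\qquad l_i\le s_i(R_i),\qquad z_i(q_0)\le u_i.\tag{S3}
\end{gather}
\end{definition}

For fixed $\pi$ the system is linear. By~\eqref{eq:P}, its coefficients are polynomials in the entries of $\pi$ that can be written down in polynomial time.

\begin{lemma}\label{lem:system}
$S(\pi)$ has a solution if and only if $\pi$ is a memoryless $\varepsilon$-equilibrium that satisfies $C$.
\end{lemma}

\begin{proof}
Condition (S1) says that $\pi$ is a memoryless profile, so assume that it holds. By \eqref{eq:v}--\eqref{eq:s}, every solution of (S2) has
\[
\beta_i(\pi)\le v_i(q_0)\qquad\text{and}\qquad s_i(R_i)\le\rho_i(\pi)\le z_i(q_0).
\]
So (S3) implies $\beta_i(\pi)\le\rho_i(\pi)+\varepsilon$ and $l_i\le\rho_i(\pi)\le u_i$. Conversely, the optimal solutions of \eqref{eq:v}--\eqref{eq:s} are non-negative, solve (S2), and make the displayed inequalities equalities. For them, (S3) says precisely that $\pi$ is an $\varepsilon$-equilibrium satisfying $C$.
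\end{proof}

\begin{remark}
The multiplicative condition $\beta_i(\pi)\le(1+\varepsilon)\rho_i(\pi)$ is also considered in~\cite{RRV}. To cover it, replace $s_i(R_i)+\varepsilon$ by $(1+\varepsilon)s_i(R_i)$ in (S3). Nothing else in the paper changes.
\end{remark}

\section{The $\ell$-bit Setting over $\QQ$ and $\QQ(r_1,\dots,r_k)$}\label{sec:NP}

When $\pi$ is $\ell$-bit-representable, the coefficients of $S(\pi)$ are expressions of polynomial length with values in $K$. We begin with crude bounds on such numbers.

\begin{lemma}\label{lem:expr}
Let $c$ be the value of an expression of length $n$.
\begin{enumerate}
\item[(a)] $Dc$ is an algebraic integer for some positive integer $D\le2^n$.
\item[(b)] Every conjugate of $c$ has modulus at most $4^n$.
\item[(c)] $c$ can be evaluated to within $2^{-t}$ in time polynomial in $n$ and $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
An atom $\alpha$ of length $\lambda$ satisfies $g\alpha^h=p$ for integers $h\ge1$, $1\le g\le2^\lambda$ and $|p|\le2^\lambda$. So its conjugates have modulus at most $2^\lambda$, and $g\alpha$ is an algebraic integer because $(g\alpha)^h=pg^{h-1}$.

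If the expression were multiplied out, $c$ would be a signed sum of at most $2^n$ products, each taken over a different set of occurrences of atoms. The lengths of all occurrences add up to at most $n$. This gives (a), with $D$ the product of the numbers $g$ over all occurrences. It also gives (b), since each product has modulus at most $2^n$ when its atoms are replaced by conjugates.

For (c), replace each atom by a rational of no larger modulus within distance $\eta=2^{-t-3n}$. This takes polynomial time, using standard evaluation of $\exp$ and $\log$ for the radicals~\cite{Brent}. Each product changes by at most $n2^n\eta$, so $c$ changes by at most $n4^n\eta\le2^{-t}$. Now evaluate the resulting rational formula exactly.
\end{proof}

The next lemma is the only place where the degree of the field matters.

\begin{lemma}\label{lem:gap}
Consider a system of inequalities $f_j(x)=c_{j0}+c_{j1}x_1+\dots+c_{jN}x_N\ge0$ in unknowns $x\ge0$. Suppose that its coefficients are expressions of total length $n$ with values in a real field $K$ of degree $d$. Put $\Gamma=2^{4n^2d}$. Then one of the following holds:
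\begin{enumerate}
\item[(i)] the system has a solution in $[0,\Gamma]^N$;
\item[(ii)] for every $x\ge0$ there is a $j$ with $f_j(x)\le-1/\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D\le2^n$ be the product, over all coefficients, of the integers from Lemma~\ref{lem:expr}(a). Consider the linear program
\[
\text{minimize } t\quad\text{subject to}\quad x\ge0,\quad t\ge0,\quad Df_j(x)+Dt\ge0\ \text{ for all }j.
\]
Its coefficients are algebraic integers in $K$ whose conjugates have modulus at most $8^n$. It is feasible and bounded below, so by (F2) it has an optimal vertex $(x^*,t^*)$. By Cramer's rule, each coordinate of this vertex is, up to sign, a quotient of two determinants of order $N+1\le n$ formed from these coefficients.

Such a determinant $\Delta$ is an algebraic integer in $K$. Its conjugates have modulus at most $n!\,8^{n^2}\le B$, where $B=2^{4n^2}$. If $\Delta\ne0$, then by (F3) the product of its at most $d$ conjugates has modulus at least $1$, and so
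\[
B^{1-d}\le|\Delta|\le B.
\]
Hence every non-zero coordinate of $(x^*,t^*)$ lies between $B^{-d}=1/\Gamma$ and $B^d=\Gamma$. If $t^*=0$, then $x^*$ witnesses (i). Otherwise $t^*\ge1/\Gamma$, and (ii) follows from the minimality of $t^*$.
\end{proof}

We can now give the algorithm.
\begin{enumerate}
\item Guess an array $\pi$ of $\ell$-bit-representable numbers. Write $S(\pi)$ in the form of Lemma~\ref{lem:gap}, with each equation as two inequalities. Let $n$, $N$ and $\Gamma$ be as in that lemma.
\item Guess a point $x\in[0,\Gamma]^N$ whose coordinates are multiples of $\eta=1/(4\cdot8^n\Gamma)$.
\item Evaluate each $f_j(x)$ to within $1/(4\Gamma)$. Accept if all results are at least $-1/(2\Gamma)$.
\end{enumerate}
The profile $\pi$ is guessed exactly. Only the auxiliary point $x$ and the evaluation are approximate.

\begin{theorem}\label{thm:NP}
The $\ell$-bit-representable Nash equilibrium and $\varepsilon$-equilibrium realizability problems belong to NP, both over $\QQ$ and over a radical extension whose basis is part of the input.
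\end{theorem}

\begin{proof}
Since $\ell$ is in unary and the basis is listed, $n$ and $\log_2\Gamma=4n^2d$ are polynomial in the input length. So both guesses have polynomial size. Each $f_j(x)$ is then an expression of polynomial length, and Step~3 takes polynomial time by Lemma~\ref{lem:expr}(c). By Lemma~\ref{lem:system}, it remains to show that some $x$ is accepted for a given $\pi$ if and only if $S(\pi)$ has a solution.

If $S(\pi)$ has a solution, then (ii) fails, so it has one in $[0,\Gamma]^N$. Rounding this solution down to multiples of $\eta$ changes each $f_j$ by at most $N4^n\eta\le1/(4\Gamma)$. The rounded point is therefore accepted. Conversely, if $x$ is accepted, then $f_j(x)\ge-3/(4\Gamma)>-1/\Gamma$ for all $j$. So (ii) fails and $S(\pi)$ has a solution.
\end{proof}

\section{The Lower Bound for $\QQ$ and $\QQ(r_1,\dots,r_k)$}\label{sec:lower}

A profile that gives every player payoff $1$ is an equilibrium for every $\varepsilon\ge0$. Hardness can therefore come from the payoff constraints alone, and the game of~\cite{BBMU} suffices.

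Let $\phi$ be a CNF formula with variables $X_1,\dots,X_n$ and $m$ clauses. The game $\G_\phi$ has $m$ players and two actions. Its states are $q_0$, which forms layer $0$, and the literals $X_j,\neg X_j$, which form layer $j$. From a state in layer $j<n$, the action of Player~$1$ selects one of the two states in layer $j+1$. The states in layer $n$ are absorbing. The table needs one row and a default for each state. The goal $R_i$ is the set of literals of the $i$-th clause. We take all constraints to be $[1,1]$, and $\ell$ large enough to write $0$ and $1$.

\begin{theorem}\label{thm:complete}
The $\ell$-bit-representable Nash equilibrium and $\varepsilon$-equilibrium realizability problems are NP-complete, both over $\QQ$ and over a radical extension whose basis is part of the input. Hardness holds for each fixed such field and each fixed rational $\varepsilon\ge0$.
\end{theorem}

\begin{proof}
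Membership is Theorem~\ref{thm:NP}. The plays of $\G_\phi$ correspond to truth assignments, and a play visits every goal exactly when its assignment satisfies $\phi$. If $\phi$ is unsatisfiable, no play visits every goal, so no profile gives every player payoff $1$. If $\phi$ is satisfiable, let Player~$1$ follow a satisfying assignment while the others play a fixed action. This profile is memoryless, uses only the probabilities $0$ and $1$, and gives every player payoff $1$. It is thus an $\varepsilon$-equilibrium that satisfies the constraints.
\end{proof}

\section{The Setting over $\RR$}\label{sec:R}

With no bound on the probabilities, we quantify over them instead of guessing them.

\begin{theorem}\label{thm:ETR}
The Nash equilibrium and $\varepsilon$-equilibrium realizability problems over $\RR$ belong to $\exists\RR$.
\end{theorem}

\begin{proof}
Regard the entries of $\pi$ as variables. By Lemma~\ref{lem:system}, the instance is positive exactly when
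\[
\exists\,\pi\ \ \exists\,(v_i,z_i,s_i,y_i)_{i\in\Pi}\ge0:\quad \text{(S1)}\wedge\text{(S2)}\wedge\text{(S3)}.
\]
This sentence has rational coefficients and can be written down in polynomial time.
\end{proof}

\begin{remark}\label{rem:reach}
It is observed in~\cite{RRV} that an equilibrium need not be optimal at states it never visits, and a reachability predicate is introduced for that reason. Our system needs none. The vector $v_i$ bounds the value of deviating and is compared with the payoff only at $q_0$, so no optimality of $\pi$ is demanded elsewhere. The sentence in the full version of~\cite{UW11} has the same form, and as we read it the objection does not apply to that sentence either.

The inequalities for $v_i$ must in fact be kept at states that $\pi$ does not reach. Take one player, an action $a$ that leads from $q_0$ to $q_1$ and from $q_1$ to the goal, and an action $a'$ that leads from both states to a sink. Always playing $a'$ has payoff $0$ and is not a Nash equilibrium. Yet $v_1=\one_{R_1}$ has $v_1(q_0)=0$ and satisfies its inequalities at both states that this profile visits.
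\end{remark}

As in~\cite{RRV}, completeness for Nash equilibria follows from the lower bound of Hansen and S{\o}lvsten~\cite[Theorem~1]{HS}. They show that it is $\exists\RR$-hard to decide whether a $7$-player acyclic turn-based stochastic game with non-negative terminal rewards has a memoryless Nash equilibrium in which each Player~$i$ receives at least a given amount $L_i$.

To put such a game in our model, scale so that all rewards and demands lie in $[0,1]$, replacing negative demands by $0$. Write $*$ for the players who do not own a state, and let surplus actions duplicate an existing move. Add an absorbing state $T$ for each of the $2^7$ sets $T\subseteq\Pi$. A terminal with rewards $(w_i)$ moves to $T$ with probability $\prod_{i\in T}w_i\prod_{i\notin T}(1-w_i)$. With $R_i=\{T:i\in T\}$ all payoffs are preserved, and the demands become the constraints $[L_i,1]$.

\begin{corollary}[Lower bound from~\cite{HS}]
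The Nash equilibrium realizability problem over $\RR$ is $\exists\RR$-complete.
\end{corollary}

\section{Discussion}\label{sec:discussion}

Theorems~\ref{thm:complete} and~\ref{thm:ETR} are the two main results of~\cite{RRV}. The largest saving is in Theorem~\ref{thm:NP}. Determinants, conjugates and linear programs appear only in its analysis, and the verifier just evaluates formulas numerically. We therefore need neither the existence of optimal memoryless policies nor any bound on the growth of intermediate results in an exact algorithm over $K$. For Theorem~\ref{thm:ETR} the saving over~\cite{UW11} is smaller: Lemma~\ref{lem:least} and duality replace the average-reward theory.

The proof also shows why it matters that $K$ is given by a basis. Besides naming the allowed probabilities, the basis serves only to bound the degree $d$, which determines the number $\log_2\Gamma=4n^2d$ of bits of precision. With generators in place of a basis, $d$ could be exponential.

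Radicals themselves play no special role. Suppose that we also admit as an atom any real root of a squarefree integer polynomial, given by its list of coefficients and an isolating interval. The proof of Lemma~\ref{lem:expr} still applies: the absolute value of the leading coefficient serves as $g$, Cauchy's root bound controls the conjugates, and bisection evaluates the atom. Theorem~\ref{thm:complete} thus holds for real number fields given by a basis of such expressions, including fields that cannot be generated by radicals.

\section{Conclusion}\label{sec:conclusion}

One linear system characterizes the memoryless, payoff-constrained Nash equilibria and $\varepsilon$-equilibria of a concurrent reachability game. Quantifying over the profile gives membership in $\exists\RR$. For $\ell$-bit profiles over a field given by its basis, testing the system approximately gives membership in NP. We have not addressed the exact complexity of $\varepsilon$-equilibrium realizability over $\RR$ for $\varepsilon>0$, which is left open in~\cite{RRV}.

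\end{document}
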